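# PATTERN SEPARATION BY PARALLEL PLANES: THE CAPACITY OF THE MULTISURFACE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multisurface method separates two pattern sets by a sequence of pairs of parallel planes. We determine how many pairs are needed when the patterns carry no signal. Let each set consist of $N/2$ independent standard Gaussian points in $R^n$, where $\rho=N/n$ lies between a large constant and $\sqrt n$. With probability exponentially close to one, the least number of pairs is

$$\frac{\rho}{\frac12\log_2\ln\rho+\log_2\ln\ln\rho+O(1)}.$$

The same formula gives the least number of facets of a convex polyhedron that contains one set and avoids the other. On such patterns the linear programming algorithm of Mangasarian, Setiono and Wolberg, with ties broken lexicographically, needs at least $(\frac12-o(1))\rho$ pairs. It therefore misses the optimum by an unbounded factor. The results extend to unequal sets of comparable size.

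**1. Introduction.** The multisurface method [14,15] separates two finite sets $\mathcal A$ and $\mathcal B$ in $R^n$ by a list of pairs of parallel planes

$$xc^j=\alpha^j,\quad xc^j=\beta^j,\qquad c^j\neq0,\quad -\infty\le\alpha^j\le\beta^j\le\infty,\qquad j=1,\dots,L. \tag{1.1}$$

A point $x$ is classified by the first pair whose closed slab does not contain it. It goes to $\mathcal A$ if $xc^j>\beta^j$ and to $\mathcal B$ if $xc^j<\alpha^j$. Points lying in every slab go to one default class. We call this a *discriminant of length* $L$. Procedure 3.4 of [15] is the case in which the last two planes coincide.

Mangasarian, Setiono and Wolberg [15] separated 369 medical samples in $R^9$ with four pairs, and compared methods by the number of pairs used. Since any two disjoint finite sets can be separated by enough pairs, such a count calls for a baseline. How many pairs are needed when there is nothing to learn, and how close does linear programming come to that number?

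Let $p$ be the least length of a discriminant that separates $\mathcal A$ from $\mathcal B$. Let $q$ be the least number of closed halfspaces whose intersection contains $\mathcal A$ and no point of $\mathcal B$. Taking every $\beta^j=\infty$ shows that $p\le q$. We represent the sets by the rows of matrices $A\in R^{m\times n}$ and $B\in R^{k\times n}$ with independent standard Gaussian entries, and put $N=m+k$, $\rho=N/n$ and $\theta=m/N$. We fix $\theta_0\in(0,\frac12]$ and assume that

$$\theta_0\le\theta\le\tfrac12,\qquad \rho_0\le\rho\le\sqrt n, \tag{1.2}$$

where $\rho_0$ is a sufficiently large constant depending on $\theta_0$. Define

$$h(u)=-u\ln u-(1-u)\ln(1-u),\qquad H=h(\theta),\qquad T=\tfrac12\ln\ln\rho+\ln\ln\ln\rho .$$

Our main result (Theorems 2.4 and 3.4) is that, with probability at least $1-e^{-n/C}$,

$$\frac{H\rho}{T+C}\;\le\; p\;\le\; q\;\le\;\frac{H\rho}{T-4}, \tag{1.3}$$

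where $C$ depends only on $\theta_0$. Thus the number of patterns stored per weight, $N/(np)$, is determined up to an additive constant, and it tends to infinity with $\rho$. Moreover, on these patterns the parallel planes and the nonconvexity of the discriminant together gain at most an additive constant over a convex polyhedron.

We then show that a class of methods that obtain each pair from a linear program in $n+2$ variables cannot approach (1.3) (Theorem 4.2). The class contains Algorithm 3.3 of [15] with lexicographic tie-breaking. Under (1.2) that algorithm needs at least $(1-o(1))m/n$ pairs (Corollary 4.3).

For one plane, Cover [4] found a capacity of two patterns per weight. Applied to each plane of (1.1), his count gives a lower bound on $p$ of order $\rho/\ln\rho$; see Anthony [1] for counting bounds on such lists. In the other direction, $p\le2\rho+1$ for points in general position, because one can repeatedly cut off the majority class among the $n$ vertices of a facet of the convex hull. Baum [2] obtained the same order for threshold networks. We know of no earlier result that closes this gap, and (1.3) shows that neither bound has the right order. For comparison, if the points may be placed at will and $n\ge4$, intersections of $L$ halfspaces shatter sets whose size is of order $nL\ln L$ [5].

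The closest earlier work is that of Montanari, Zhong and Zhou [17] on a single plane with negative margin, which is a homogeneous form of the 2-norm model in [14]. They found its satisfiability threshold to leading order as the margin tends to $-\infty$, using the second moment method for the lower bound. They also observed that a linear programming surrogate falls short by the logarithm of the size of the margin. The term $\frac12\ln\ln\rho$ in $T$ has the same origin as that logarithm. It also agrees with Nazarov's bound $O(\sqrt{\ln L})$ on the Gaussian surface area of a polyhedron with $L$ facets (see [12]). The difficulty here is that there are many planes, and each acts on a set selected by its predecessors.

We close this section with notation. As in [15], $xy$ is the scalar product, $A_i$ is the $i$th row of $A$, and $A^t$ is the transpose. The Frobenius norm is $\|\cdot\|_F$ and the identity matrix of order $L$ is $I_L$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\Psi=1-\Phi$. We use the elementary bounds

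$$\frac{\varphi(b)}{1+b}\le\Psi(b)\le\tfrac12e^{-b/2}\qquad(b\ge0). \tag{1.4}$$

The letter $C$ denotes positive constants that depend at most on $\theta_0$ and may change from line to line. Inequalities that hold for large $\rho$ are used freely. Note that (1.2) makes $n$ large as well.

**2. Counting the separable dichotomies.** For a finite family $X$ of points in $R^n$, let $\Delta_L(X)$ be the number of labelings of $X$ produced by discriminants of length at most $L$. In particular $\Delta_0\le2$. We bound the mean of $\Delta_L$ by removing one pair of planes at a time.

Call a family of points $s_i\in R^d$, $d\ge0$, *generic* if the following holds. Whenever $d+2$ of the points are split into two nonempty groups, the square matrix with rows $(s_i,1,0)$ for the first group and $(s_i,0,1)$ for the second is nonsingular.

Every family in $R^0$ is generic. Appending an independent Gaussian coordinate to each point preserves genericity almost surely, as one sees by expanding the determinant along the new column. In a generic family of at least $d+2$ points, any $d+1$ are affinely independent.

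Let $X=(x_1,\dots,x_M)$ be generic in $R^n$, with $M\ge n+2$. A *support* is an ordered pair $I=(I^+,I^-)$ of disjoint nonempty index sets of total size $n+1$. By genericity there is exactly one pair of parallel planes through the points of $I^+$ and of $I^-$ respectively. These planes are distinct and contain no other point of $X$. Let $X(I)$ be the family of points strictly between them, and let $\mathrm{out}(I)$ be the number of points strictly outside.

LEMMA 2.1. *Let $X$ be generic with $n+2\le M\le N$ points, and put $D_0=2^n(e\rho)^{2n+2}$. For $l\ge1$,*

$$\Delta_l(X)\le D_0+2^{n+1}\sum_I\Delta_{l-1}(X(I)), \tag{2.1}$$

*where the sum is over all supports.*

*Proof.* We may take the thresholds of the first pair to be finite. This pair divides the indices into a set $U$ above the slab, a set $W$ below it, and a set $Y$ inside it. Halfspaces cut at most $(e\rho)^{n+1}$ subsets from $X$ [4]. Hence discriminants with $|Y|\le n$ produce at most $D_0$ labelings.

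Suppose that $|Y|\ge n+1$, and consider the cone of all $(c,\alpha,\beta)$ such that

$$x_ic\ge\beta\ \ (i\in U),\qquad x_ic\le\alpha\ \ (i\in W),\qquad\alpha\le x_ic\le\beta\ \ (i\in Y).$$

The points of $Y$ do not lie on one plane, so the cone is pointed. It contains a vector with $c\ne0$, and hence it has an extreme ray with $c\ne0$. On this ray $\alpha<\beta$, and $n+1$ linearly independent constraints are active. Let $I^+$ and $I^-$ index those among them of the forms $x_ic=\beta$ and $x_ic=\alpha$. Both sets are nonempty, since otherwise $(0,1,0)$ or $(0,0,1)$ would solve the equations that determine the ray. Thus $I$ is a support.

The points strictly beyond the plane through $I^+$ belong to $U$. Those strictly beyond the plane through $I^-$ belong to $W$, and those of $X(I)$ belong to $Y$. The labeling is therefore determined by $I$, by the labels of its $n+1$ points, and by the labeling that the other $l-1$ pairs induce on $X(I)$. ■

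The points of $X(I)$ are no longer Gaussian, but only one of their coordinates has been affected. We say that $X$ is of *type* $d$ if $x_i=(s_i,z_i)$, where the $s_i\in R^d$ form a fixed generic family and the $z_i\in R^{n-d}$ are independent standard Gaussian vectors. Such an $X$ is almost surely generic.

The next lemma extends the classical computation of the expected number of facets of a Gaussian polytope [18]. Its bound does not depend on the $s_i$.

LEMMA 2.2. *Let $X$ be of type $d<n$, with $n+2\le M\le N$ points.*

*(i) For each support $I$ there are random variables that determine the index set of $X(I)$ and conditionally on which $X(I)$ is almost surely of type $d+1$, up to an orthogonal transformation.*

*(ii) For $0<\delta<1$,*

$$\sum_I\mathbf E\,(1-\delta)^{\mathrm{out}(I)}\le(2N)^{d+2}\left(\frac{7e^2\sqrt{\ln\rho}}{\delta}\right)^n .$$

*Proof.* Fix $I$. Let $S$ be the $(n+1)\times(d+2)$ matrix with rows $(s_i,1,0)$ for $i\in I^+$ and $(s_i,0,1)$ for $i\in I^-$. It has full column rank. Let $Z$ have the corresponding rows $z_i$. Write the two planes as $xc=\beta$ and $xc=\alpha$ with $c=(u,g)$, without prescribing the order of $\alpha$ and $\beta$. They satisfy

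$$Sa+Zg=0,\qquad a=(u,-\beta,-\alpha).$$

Let $\Pi$ be the orthogonal projection onto the complement of the column space of $S$. Almost surely $\Pi Z$ has rank $n-d-1$, so $\Pi Zg=0$ determines $g$ up to scale. Choose a unit vector $g$ as a measurable function of $\Pi Z$. Since $S^tZ$ is independent of $\Pi Z$, the vector $a=-(S^tS)^{-1}S^tZg$ has density

$$(2\pi)^{-(d+2)/2}\det(S^tS)^{1/2}\exp\left(-\tfrac12\|Sa\|_2^2\right). \tag{2.2}$$

For $i$ outside the support, the numbers $\xi_i=z_ig$ are independent standard Gaussians, independent of $Z$. Together with $Z$ they determine which points lie between the planes. Conditionally on $Z$ and the $\xi_i$, the components of these $z_i$ orthogonal to $g$ are still independent standard Gaussian vectors. The family $(s_i,\xi_i)$ is almost surely generic. This proves (i).

For every index $i$ define the following functions of $a$:

$$b_i^+=\beta-s_iu,\qquad b_i^-=\alpha-s_iu,\qquad f_i^\pm=e^{-(b_i^\pm)^2/2},\qquad o_i=1-|\Phi(b_i^+)-\Phi(b_i^-)| .$$

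Given $a$, a point $i$ not in the support lies outside the slab with probability $o_i$, independently of the other points. By (2.2),

$$\mathbf E\,(1-\delta)^{\mathrm{out}(I)}=\int\frac{\det(S^tS)^{1/2}}{(2\pi)^{(d+2)/2}}\prod_{i\in I^+}f_i^+\prod_{i\in I^-}f_i^-\prod_{i\notin I^+\cup I^-}(1-\delta o_i)\,da. \tag{2.3}$$

Put $t=\delta/(7\sqrt{\ln\rho})$. For every real $b$ we have

$$te^{-b^2/2}\le\delta\Psi(|b|)+1/\rho.$$

Indeed, this follows from (1.4) if $|b|\le\sqrt{2\ln\rho}$, and from $t\le1$ otherwise. Since $o_i\ge\Psi(|b_i^+|)+\Psi(|b_i^-|)$, we obtain

$$1-\delta o_i+tf_i^++tf_i^-\le1+2/\rho. \tag{2.4}$$

The Cauchy–Binet formula gives $\det(S^tS)^{1/2}\le\sum_J|\det S_J|$, where $J$ runs over the sets of $d+2$ rows of $S$. Insert this in (2.3), sum over $I$, and exchange the two sums. There are at most $(2N)^{d+2}$ choices of $J$ together with the signs of its indices.

Fix one such choice with $\det S_J\ne0$, and fix $a$. Sum the factors with $i\notin J$ over all ways of adding $n-d-1$ signed indices to $J$. The result is at most

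$$t^{-(n-d-1)}\prod_{i\notin J}\left(1-\delta o_i+tf_i^++tf_i^-\right)\le t^{-n}(1+2/\rho)^N\le(e^2/t)^n,$$

by (2.4). The factors that remain are $(2\pi)^{-(d+2)/2}|\det S_J|\exp(-\frac12\|S_Ja\|_2^2)$, whose integral is 1. This proves (ii). ■

THEOREM 2.3. *Let $X$ consist of $N$ independent standard Gaussian points in $R^n$, with $\rho_0\le\rho\le\sqrt n$. There is an absolute constant $C_1\ge e$ such that, for $1\le L\le\rho$,*

$$\mathbf E\,\Delta_L(X)\le\rho^{3n}\left(\frac{C_1\rho\sqrt{\ln\rho}}{L}\right)^{nL}. \tag{2.5}$$

*Proof.* Put

$$w=1+\frac L\rho,\qquad\delta=1-\frac1w\ge\frac L{2\rho},\qquad G=2^{n+1}(2N)^{L+1}\left(\frac{7e^2\sqrt{\ln\rho}}{\delta}\right)^n .$$

Define $K_0=2$ and $K_l=D_0+GK_{l-1}$. We show by induction on $l\le L$ that every family of type $L-l$ with $M\le N$ points satisfies $\mathbf E\Delta_l\le K_lw^M$.

This is clear if $l=0$. It is also clear if $l\ge1$ and $M\le n+1$, because $2^{n+1}\le D_0$. In the remaining case, Lemma 2.2(i) and the induction hypothesis give

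$$\mathbf E\,\Delta_{l-1}(X(I))\le K_{l-1}\,\mathbf E\,w^{|X(I)|}\le K_{l-1}w^M\,\mathbf E\,(1-\delta)^{\mathrm{out}(I)} .$$

Lemmas 2.1 and 2.2(ii) complete the induction.

Since $G\ge2$, we have $K_L\le(D_0+2)G^L\le\rho^{3n}G^L$. Also $w^N\le e^{nL}$, and $(2N)^{L+1}\le e^n$ because $L\le\rho\le\sqrt n$. A standard Gaussian family is of type 0, so (2.5) follows. ■

THEOREM 2.4. *Under (1.2) there is a constant $C$ such that $p\ge H\rho/(T+C)$ with probability at least $1-e^{-n}$.*

*Proof.* By symmetry, all $\binom Nm$ labelings of the rows with class sizes $m$ and $k$ are equally likely to be separable by $L$ pairs. Since $\binom Nm\ge e^{NH}/(N+1)$,

$$\mathbf P(p\le L)\le(N+1)e^{-NH}\,\mathbf E\,\Delta_L .$$

Let $C=1+\ln(C_1/h(\theta_0))$ and $L^*=H\rho/(T+C)$. Since $T+C\le\ln\ln\rho$,

$$\ln\frac{C_1\rho\sqrt{\ln\rho}}{L^*}=\tfrac12\ln\ln\rho+\ln(T+C)+\ln\frac{C_1}H\le T+C-1 .$$

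The right side of (2.5) increases with $L$ for $L\le\rho$. Taking $L=\lfloor L^*\rfloor$ therefore gives

$$\ln\mathbf P(p\le L)\le\ln(N+1)+3n\ln\rho-nL^*\le-n.\qquad■$$

**3. Separation by a convex polyhedron.** We now match Theorem 2.4. A second moment computation gives a separating polyhedron with a probability that is small, but not too small. Concentration then shows that typical patterns are close to separable ones, a device that goes back to Frieze [8]. Finally we correct the facets so that the separation is exact.

Throughout this section let $L=\lceil H\rho/(T-3)\rceil$, so that $L\le\rho$. Define $\tau$ by $\Phi(\tau)^L=\theta$, and put

$$P=\{z\in R^L\mid z_j\le\tau,\ j=1,\dots,L\},\qquad\lambda=\ln(1/\theta),\qquad\mu=\Psi(\tau).$$

The set $P$ has Gaussian measure $\theta$. From $1-\mu=e^{-\lambda/L}$ and the usual Gaussian tail estimates we obtain

$$\mu\le\lambda/L,\qquad\sqrt{\ln\rho}\le\tau\le2\sqrt{\ln\rho},\qquad\varphi(\tau)\le(1+\tau)\lambda/L. \tag{3.1}$$

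We shall use the following form of the normal comparison lemma [13, Theorem 4.2.1]. Let $\zeta^1$ and $\zeta^0$ be centered Gaussian vectors with unit variances and with correlation matrices $\Lambda^1$ and $\Lambda^0$. Suppose that $\gamma_{ij}=\max(|\Lambda^1_{ij}|,|\Lambda^0_{ij}|)<1$ for $i\ne j$. Then

$$\mathbf P(\max_i\zeta^1_i\le\tau)-\mathbf P(\max_i\zeta^0_i\le\tau)\le\frac1{2\pi}\sum_{i<j}\frac{(\Lambda^1_{ij}-\Lambda^0_{ij})_+}{\sqrt{1-\gamma_{ij}^2}}\exp\left(-\frac{\tau^2}{1+\gamma_{ij}}\right). \tag{3.2}$$

LEMMA 3.1. *Let $z,z'\in R^L$ be jointly Gaussian, each of them standard, with cross-covariance matrix $Q$ of operator norm less than 1. Put $r(Q)=\mathbf P(z\in P,\ z'\in P)$ and*

$$F(r)=\theta\ln\frac r{\theta^2}+(1-\theta)\ln\frac{1-2\theta+r}{(1-\theta)^2}.$$

*Then*

$$NF(r(Q))\le-\frac{n-2L-1}2\ln\det(I_L-QQ^t)+CNL^{-1/8}. \tag{3.3}$$

*Proof.* Every row and column of $Q$ has norm less than 1. Hence the entries exceeding $3/4$ lie in distinct rows and columns. Call them $q_1,\dots,q_\nu$, and put $\sigma_i=\sqrt{1-q_i^2}\le2/3$. Let $Q^0$ be obtained from $Q$ by setting all other entries to zero.

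We compare $Q$ with $Q^0$ by (3.2). Only the entries in $(0,3/4]$ contribute. Since $\|Q\|_F^2\le L$, those in $(0,1/8]$ have sum at most $L^{3/2}$, and at most $64L$ lie in $(1/8,3/4]$. By (3.1) we have $e^{-\tau^2/2}\le C\tau/L$. Therefore

$$r(Q)-r(Q^0)\le L^{3/2}(C\tau/L)^{16/9}+64L(C\tau/L)^{8/7}\le L^{-1/8}. \tag{3.4}$$

Let $\zeta,\zeta'$ be standard Gaussians with correlation $q_i$. Given $\zeta=s>\tau$, the probability that $\zeta'>\zeta$ is $\Psi(s\sigma_i/(1+q_i))\le\Psi(\tau\sigma_i/2)$. By symmetry and (1.4),

$$\mathbf P(\zeta>\tau,\ \zeta'>\tau)=2\,\mathbf P(\zeta'>\zeta>\tau)\le\mu f_i,\qquad f_i:=e^{-\tau\sigma_i/4}.$$

Bernoulli's inequality now gives

$$\mathbf P(\zeta\le\tau,\ \zeta'\le\tau)\le1-(2-f_i)\mu\le(1-\mu)^{2-f_i}.$$

Under $Q^0$ these pairs and the unpaired coordinates are independent. Hence

$$r(Q^0)\le\theta^{2-\chi},\qquad\chi:=\frac1L\sum_{i=1}^\nu f_i\in[0,1].$$

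Since $1-2\theta\ge0$, the function $\chi\mapsto F(\theta^{2-\chi})$ is convex. It equals 0 at $\chi=0$ and $H$ at $\chi=1$. Also $F$ is increasing, with $F'(r)\le1/r\le\theta_0^{-2}$ for $r\ge\theta^2$. Combining these facts with (3.4) gives

$$F(r(Q))\le H\chi+CL^{-1/8}. \tag{3.5}$$

Next we claim that

$$(T-2)\,e^{-\tau\sigma/4}\le\ln(1/\sigma)\qquad(0<\sigma\le2/3). \tag{3.6}$$

Put $\ell=\sqrt{\ln\rho}\le\tau$, $v=\ell\sigma/4$ and $T'=T-2=\ln\ell+\ln(2\ln\ell)-2$. Then $\ln\ell\le T'\le2\ln\ell$. It suffices to show that $T'e^{-v}+\ln(4v)\le\ln\ell$, and we distinguish three cases.

If $v\le1$, then $e^{-v}\le1-v/2$. Maximizing $\ln(4v)-T'v/2$ over $v$ bounds the left side by

$$T'+\ln(8/T')-1\le\ln\ell+\ln16-3<\ln\ell .$$

If $1\le v\le\ell^{1/4}$, the left side is at most $(2/e+1/4)\ln\ell+\ln4$. This is at most $\ln\ell$ for large $\rho$, because $2/e+1/4<1$.

If $v\ge\ell^{1/4}$, then $T'e^{-v}\le\ln(3/2)\le\ln(1/\sigma)=\ln\ell-\ln(4v)$. This proves (3.6).

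Hadamard's inequality gives $\det(I_L-QQ^t)\le\prod_j(1-\|Q_j\|_2^2)\le\prod_i\sigma_i^2$. Hence, by (3.6),

$$NH\chi\le\frac{NH}{L(T-2)}\left(-\tfrac12\ln\det(I_L-QQ^t)\right).$$

The first factor on the right is at most $n-n/(T-2)$, which is at most $n-2L-1$ because $L\le\sqrt n$. Together with (3.5) this proves (3.3). ■

Put $\eta=(\ln\rho)^{-2}$ and $\kappa=\rho^{-1/9}$. Let $V$ be an $n\times L$ matrix with orthonormal columns. Call $V$ *good* for $(A,B)$ if the following conditions hold.

(a) Every row of $AV$ lies in $P$, and no row of $BV$ lies in $P$.

(b) At most $8\lambda\eta(1+\tau)k$ rows of $BV$ have all their entries at most $\tau+\eta$.

(c) Each column of $BV$ has at most $12\lambda k/L$ entries exceeding $\tau$.

LEMMA 3.2. *Under (1.2), the good matrices $V$ form a set of positive Haar measure with probability at least $e^{-\kappa N}$.*

*Proof.* Let $Y$ be the Haar probability of the set of $V$ satisfying (a), and let $Y'\le Y$ be that of the set of good $V$. Then $\mathbf EY=\theta^m(1-\theta)^k$. For independent Haar-distributed $V$ and $V'$,

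$$\frac{\mathbf EY^2}{(\mathbf EY)^2}=\mathbf E\,e^{NF(r(Q))},\qquad Q=V^tV'.$$

The matrix $Q$ is distributed as an $L\times L$ block of a Haar orthogonal matrix of order $n$. Since $2L\le n$, its density is proportional to $\det(I_L-QQ^t)^{(n-2L-1)/2}$ on the matrices of operator norm less than 1 [6, Chapter 7].

This domain has volume at most $2^{L^2}$. On the cube $|Q_{ij}|\le1/(2L\sqrt n)$ the determinant is at least $1-1/(4n)$, so the normalizing integral is at least $\frac12(L\sqrt n)^{-L^2}$. Lemma 3.1 therefore gives

$$\frac{\mathbf EY^2}{(\mathbf EY)^2}\le2(2L\sqrt n)^{L^2}\exp(CNL^{-1/8})\le\tfrac14e^{\kappa N}.$$

In the last step we used $L\le\rho\le\sqrt n$ and $L\ge H\rho/T$.

Now fix $V$ and condition on (a). The rows of $BV$ are then independent standard Gaussian vectors conditioned to avoid $P$, an event of probability at least $\frac12$. By (3.1), a row has all its entries at most $\tau+\eta$ with conditional probability at most $2L\eta\varphi(\tau)\le2\lambda\eta(1+\tau)$. By Markov's inequality, (b) fails with probability at most $\frac14$.

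A given entry exceeds $\tau$ with conditional probability at most $2\lambda/L$. By Chernoff's bound, (c) fails with probability at most $L\,2^{-12\lambda k/L}\le\frac14$.

Thus $\mathbf EY'\ge\frac12\mathbf EY$. The Cauchy–Schwarz inequality gives $\mathbf P(Y'>0)\ge(\mathbf EY')^2/\mathbf EY^2\ge e^{-\kappa N}$. ■

From here on, $X$ denotes the $N\times n$ matrix formed by the rows of $A$ and $B$. The correction step rests on a known estimate.

LEMMA 3.3. *[9] There is an absolute constant $C$ such that, with probability at least $1-2e^{-n/C}$, the following holds with $\Gamma=C\sqrt{\ln\rho}$. For every $f\in R^N$ there is $u\in R^n$ such that*

$$\|Xu-f\|_\infty\le\Gamma\|f\|_2/\sqrt n .$$

*Proof.* The Garnaev–Gluskin theorem for Gaussian matrices ([9]; see also [7, Chapters 9 and 10]) states that, with this probability, $X^ty=0$ implies $\|y\|_2\le\Gamma\|y\|_1/\sqrt n$. By linear programming duality,

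$$\min_u\|Xu-f\|_\infty=\max\{fy\mid X^ty=0,\ \|y\|_1\le1\}\le\Gamma\|f\|_2/\sqrt n.\qquad■$$

THEOREM 3.4. *Under (1.2), $q\le H\rho/(T-4)$ with probability at least $1-e^{-n/C}$.*

*Proof.* Let $\Omega\subset R^{N\times n}$ be the event in Lemma 3.2. The Gaussian concentration inequality [16] states that $\mathbf E\exp(\mathrm{dist}(X,\Omega)^2/4)\le1/\mathbf P(\Omega)$, with distance measured in the Frobenius norm. Hence, except with probability $e^{-\kappa N}\le e^{-n}$, we can write

$$X=X'+E,\qquad X'\in\Omega,\qquad\|E\|_F^2\le9\kappa N.$$

Assume this and the conclusion of Lemma 3.3. Let $V$ be good for $X'$, with columns $v^1,\dots,v^L$, and put $f^j=Ev^j$. Orthonormality gives $\sum_j\|f^j\|_2^2\le9\kappa N$.

Discard every $j$ for which $\Gamma\|f^j\|_2/\sqrt n>\eta/3$. The number of discarded indices is at most

$$81\kappa\rho\,\Gamma^2/\eta^2\le C\kappa\rho(\ln\rho)^5.$$

For each remaining $j$ choose $u^j$ with $\|Xu^j-f^j\|_\infty\le\eta/3$, and put $c^j=v^j-u^j$. Then

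$$\|Xc^j-X'v^j\|_\infty\le\eta/3 .$$

By (a), the halfspace $xc^j\le\tau+\eta/2$ contains $\mathcal A$. It excludes every point of $\mathcal B$ whose entry in $X'v^j$ exceeds $\tau+\eta$. By (b) and (c), the number of points of $\mathcal B$ that none of these halfspaces excludes is at most

$$C\eta\tau N+C\kappa\rho(\ln\rho)^5\,\frac NL\le CN(\ln\rho)^{-3/2}.$$

Divide these points into groups of size at most $n/(9\Gamma^2)$. This takes at most $1+C\rho/\sqrt{\ln\rho}$ groups. Apply Lemma 3.3 to the indicator vector $f$ of a group. It gives $u$ with $\|Xu-f\|_\infty\le\frac13$, so the halfspace $xu\le\frac12$ contains $\mathcal A$ and excludes the group. Altogether,

$$q\le\frac{H\rho}{T-3}+2+\frac{C\rho}{\sqrt{\ln\rho}}\le\frac{H\rho}{T-4}.\qquad■$$

Theorems 2.4 and 3.4 together prove (1.3).

**4. The capacity of linear programming stages.** Algorithm 3.3 of [15] obtains each pair of planes from a program of the form

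$$\min_{c,\alpha,\beta}\left\{\beta-\alpha\ \middle|\ \begin{array}{l}xc\ge\alpha\ \text{ for the remaining }x\in\mathcal A,\\ xc\le\beta\ \text{ for the remaining }x\in\mathcal B,\\ \|c\|_\infty\le1,\quad c_i=\pm1\end{array}\right\}, \tag{4.1}$$

with one index $i$ and one sign fixed. Its initial test omits the constraint on $c_i$. So does its degeneracy procedure, which in addition keeps only one point of one of the classes. We show that programs of this kind cannot produce the growing factor $T$, however they are selected. In Definition 4.1 and Theorem 4.2 the points $x_1,\dots,x_N\in R^n$ are arbitrary.

DEFINITION 4.1. A *stage program* in $D$ variables consists of the following data, which may depend on the points but not on their labels:

(i) a linear objective and a polyhedron of side constraints in $R^D$;

(ii) for each point and each of its two possible labels, a polyhedron in $R^D$;

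(iii) a rule that converts a solution into a pair of parallel planes.

To run the program, impose the side constraints and the polyhedra of the unclassified points with their true labels. Then convert the lexicographically least optimal solution, which is required to exist. An *LP method of size* $(D,K)$ has a list of $K$ stage programs. At each stage it runs one of them, chosen in any way and with full knowledge of the labels. It ends by naming a default class.

With lexicographic tie-breaking, Algorithm 3.3 of [15] is an LP method with $D=n+2$. It has one initial program, $2n$ programs (4.1), and at most $2N$ degeneracy programs. Each has at most two conversion rules, since the last pair is replaced by its midplane. Thus $K+1\le10N$ when $2\le n\le N$.

The proof below uses the fact that a linear program is determined by few constraints. This fact underlies the sampling lemma [10] and the bounds for stable sample compression [3]. The disjointness in the proof is the no-clash property of [11].

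THEOREM 4.2. *Let $1\le DL\le N/2$. The number of labelings of $x_1,\dots,x_N$ that an LP method of size $(D,K)$ can separate in at most $L$ stages is at most*

$$2(K+1)^L\exp\big(Nh(DL/N)\big). \tag{4.2}$$

*Proof.* There are at most $2(K+1)^L$ choices of the sequence of stage programs and the default class. Fix one choice, and let $y$ be a labeling that it separates.

Order the vectors of $R^D$ first by objective value and then lexicographically. At any stage, the vectors that satisfy the side constraints and strictly precede the chosen solution form a convex set. This set misses the intersection of the polyhedra of the unclassified points. Those polyhedra have the chosen solution in common. By Helly's theorem, the convex set therefore misses the intersection of at most $D$ of them. Let $J(y)$ consist of the indices of these points, over all stages. Then $|J(y)|\le DL$.

Suppose that $y$ and $y'$ are both separated by the fixed choice and agree on $J(y)\cup J(y')$. We claim that $y=y'$. Assume inductively that the two runs reach a stage with the same unclassified points. The solution for $y'$ satisfies the constraints selected for $y$ at this stage, so it does not strictly precede the solution for $y$. The same holds with $y$ and $y'$ exchanged. Hence the solutions coincide, and so do the planes and the points left unclassified. The two runs thus produce the same discriminant, which proves the claim.

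Put $u=DL/N$. Independently for each index, write the label $\mathcal A$ with probability $u$, the label $\mathcal B$ with probability $u$, and nothing otherwise. Let $\mathcal E_y$ be the event that every index in $J(y)$ receives a label and every written label agrees with $y$. By the claim, these events are pairwise disjoint. Since $u\le\frac12$,

$$\mathbf P(\mathcal E_y)=u^{|J(y)|}(1-u)^{N-|J(y)|}\ge e^{-Nh(u)} .$$

So the fixed choice separates at most $e^{Nh(u)}$ labelings. ■

COROLLARY 4.3. *Let $0<\varepsilon<1$, and assume (1.2) with $\rho_0$ depending also on $\varepsilon$. With probability at least $1-e^{-n}$, Algorithm 3.3 of [15] with lexicographic tie-breaking needs more than $(1-\varepsilon)m/(n+2)$ pairs of planes to separate $\mathcal A$ from $\mathcal B$.*

*Proof.* Given the set of all $N$ points, $\mathcal A$ is a uniformly random subset of size $m$. Since $h'(u)\ge4(\frac12-u)$ on $(0,\frac12]$, we have $h(\theta)-h((1-\varepsilon)\theta)\ge2\varepsilon^2\theta^2$. Take $L=\lfloor(1-\varepsilon)m/(n+2)\rfloor\le\rho$ in (4.2) and divide by $\binom Nm$. The probability of separation by at most $L$ pairs is then at most

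$$2(N+1)(10N)^\rho\exp(-2\varepsilon^2\theta^2N).$$

This is at most $e^{-n}$, because $\rho\ln(10N)=N\ln(10N)/n=o(N)$. ■

For $m=k$ the algorithm thus stores at most $2+o(1)$ patterns per weight, which is Cover's value for a single plane. By (1.3), it uses at least $(\frac14-o(1))\log_2\ln\rho$ times the least possible number of pairs.

COMMENT. Theorem 4.2 is not asymptotic, so it applies to the samples of [15], where $N=369$, $m=168$ and $n=9$. Suppose that their labels were permuted at random. Dividing (4.2) by $\binom{369}{168}$, with $D=11$ and $L=4$, shows that the algorithm with lexicographic tie-breaking would separate them by four pairs with probability below $10^{-30}$. The theorem does not cover the programs of Smith and Grinold discussed in [15]. The first has a slack variable for every point, and the second has a normalization that depends on all the labels.

**5. Conclusions.** For Gaussian pattern sets of comparable size with $\rho_0n\le N\le n^{3/2}$, we have determined the capacity of multisurface discriminants up to an additive constant per weight. A convex polyhedron enclosing the smaller set attains this capacity to the same accuracy. The linear programs of [15], with lexicographic tie-breaking, fall short by a factor of order at least $\ln\ln(N/n)$. Our construction of the polyhedron is an existence proof, and we do not know whether any polynomial-time method stores an unbounded number of random patterns per weight in a multisurface discriminant. The range $N>n^{3/2}$, which includes the case of fixed dimension, also remains open.
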